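\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}{Example}
\newtheorem{Algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ox}{\bar x}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\set}[1]{\{#1\}}

\title{\bf A Short Convergence Proof for the Inexact Gradient\\
Descent Method via Truncated Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract}. This paper gives a short, self-contained proof of
the convergence theorem of Khanh, Mordukhovich and Tran for the inexact gradient
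descent (IGD) method in $\mathcal C^{1,1}$ optimization. As in their theorem, the
iterates are not assumed to be bounded, and the Kurdyka-\L ojasiewicz (KL) property
is imposed at only one accumulation point. The usual proofs in this setting first
confine the iterates to a neighborhood of that point. We avoid this step by
telescoping the distance to the point, truncated at a fixed radius. One summation
then gives both the convergence of the iterates and the estimate from which their
rate follows.}

\section{Introduction}\label{sec:intro}

Consider the problem of {\em $\mathcal C^{1,1}$ optimization}
\begin{equation}\label{problem}
{\rm minimize}\quad f(x)\quad\text{subject to }\;x\in\R^n,
\end{equation}
in which $f\colon\R^n\to\R$ is differentiable, possibly nonconvex, and $\nabla f$ is
Lipschitz continuous with constant $L>0$. When gradients can only be approximated,
gradient descent takes the form
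\begin{equation}\label{iteration}
x^{k+1}=x^k-\frac1L\,g^k\quad\text{with}\quad
\norm{g^k-\nabla f(x^k)}\le\nu\norm{g^k}\quad\text{for all }\;k\in\N.
\end{equation}
Relative gradient errors were studied by Polyak \cite{polyak} and, in the form
\eqref{iteration}, by Carter \cite{carter}. Khanh, Mordukhovich and Tran \cite{kmt}
designed the {\em inexact gradient descent} (IGD) method, which enforces
\eqref{iteration} through an adaptive tolerance. Their main result
\cite[Theorems~3.2 and 3.4]{kmt} says that if $\nu<1/2$ and $\norm{x^k}\not\to\infty$,
then:
\begin{itemize}
\item The exact and the inexact gradients tend to zero.
\item The iterates converge to any accumulation point at which $f$ has the KL property.
\item The KL exponent at that point determines rates for the iterates, the values,
and the gradients.
\end{itemize}

The proof in \cite{kmt} imports two substantial results. Convergence comes from the
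theorem of Absil, Mahony and Andrews \cite{absil}, a discrete version of
\L ojasiewicz's argument \cite{loj}. The rates come from \cite{irg}, which follows
the technique of Attouch and Bolte \cite{ab}. Schneider and Uschmajew \cite{su} gave
a compact treatment under the \L ojasiewicz inequality. Frankel, Garrigos and
Peypouquet \cite[Theorem~5]{fgp} derived the rates quickly from the function values,
once convergence is known. Their argument, preceded by that of \cite{absil}, is the
simplest complete route to the theorem that we know of. More recent analyses are due
to Bento, Mordukhovich, Mota and Nesterov \cite{bmmn} and to Ahookhosh, Ghaderi,
Kabgani and Rahimi \cite{agkr}.

The difficulty is that the KL inequality holds only near an accumulation point $\ox$,
while the iterates are not known to stay there. The standard remedy is a
{\em trapping argument}: one selects a suitable starting index and shows, by induction
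or through a first exit time, that no later iterate escapes; see
\cite{absil,abs,bmmn,su}. The uniformized KL property of Bolte, Sabach and Teboulle
\cite{bst}, used also in the concise exposition of Lewis and Tian
\cite[Theorem~6.5]{lt}, replaces trapping by compactness. However, it requires bounded
iterates and the KL property at {\em all} accumulation points, so it does not give the
theorem in question.

Our proof uses neither device. It works with the {\em truncated distance}
\[
d_k:=\min\big\{\norm{x^k-\ox},\,\rho\big\}
\]
for a small fixed $\rho>0$. A step that starts inside the KL neighborhood is
controlled by the KL inequality, and a short step that starts outside does not change
$d_k$. Hence the same bound on $d_k-d_{k+1}$ holds for all large $k$, wherever $x^k$
lies. Since $\liminf_k d_k=0$, summing this bound estimates $d_k$ itself, and
convergence follows from the estimate.

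Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:igd} recalls the
algorithm, proves the theorem, and compares the proof with earlier ones.

\section{Preliminaries and Discussions}\label{sec:prelim}

Throughout, $\norm{\cdot}$ is the Euclidean norm and $\N:=\set{1,2,\ldots}$.
Integrating the bound
$\langle\nabla f(x+t(y-x))-\nabla f(x),y-x\rangle\le Lt\norm{y-x}^2$ over $t\in[0,1]$
gives the classical descent inequality
\begin{equation}\label{descent}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\norm{y-x}^2
\quad\text{for all }\;x,y\in\R^n.
\end{equation}

We use the same version of the KL property as \cite[Definition~2.1]{kmt}; it comes
from \cite{absil}.

\begin{Definition}\label{def:kl}
The function $f$ has the {\em KL property} at $\ox$ if there are $\eta>0$, a
neighborhood $U$ of $\ox$, and a nondecreasing function
$\psi\colon(0,\eta)\to(0,\infty)$ with $\int_0^\eta dt/\psi(t)<\infty$ such that
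\begin{equation}\label{kl}
\norm{\nabla f(x)}\ge\psi\big(f(x)-f(\ox)\big)\quad\text{whenever }\;x\in U
\;\text{ and }\;0<f(x)-f(\ox)<\eta.
\end{equation}
\end{Definition}

A sequence $\set{z^k}$ converges {\em linearly} to $\bar z$ if
$\norm{z^k-\bar z}=\OO(\lambda^k)$ for some $\lambda\in(0,1)$. It converges
{\em Q-linearly} if $\norm{z^{k+1}-\bar z}\le\lambda\norm{z^k-\bar z}$ for some
$\lambda\in(0,1)$ and all large $k$. Example~\ref{ex:linear} below shows that the
linear convergence of iterates in \cite{kmt} must be understood in the first sense.

\section{Inexact Gradient Descent Method}\label{sec:igd}

The first subsection states the algorithm of \cite{kmt} for problem \eqref{problem},
and the second contains its analysis.

\subsection{Algorithm Formulation}

\begin{Algorithm}[IGD]\label{alg}\quad
\begin{description}
\item[Step 0.] Fix $x^1\in\R^n$, $\varepsilon_1>0$, $\theta\in(0,1)$, and $\mu>1$.
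Put $k:=1$.
\item[Step 1.] For $i=0,1,\ldots$, compute a vector $g$ with
$\norm{g-\nabla f(x^k)}\le\theta^i\varepsilon_k$, stopping as soon as
$\norm{g}>\mu\theta^i\varepsilon_k$. Denote the final pair $(g,i)$ by $(g^k,i_k)$.
\item[Step 2.] Put $x^{k+1}:=x^k-\frac1Lg^k$ and
$\varepsilon_{k+1}:=\theta^{i_k}\varepsilon_k$. Repeat from Step~1 with $k+1$ in
place of $k$.
\end{description}
\end{Algorithm}

\begin{Remark}
Step~1 terminates if $\nabla f(x^k)\ne0$, because its test is passed once
$(\mu+1)\theta^i\varepsilon_k<\norm{\nabla f(x^k)}$. Its output satisfies
\begin{equation}\label{tolerance}
\norm{g^k-\nabla f(x^k)}\le\varepsilon_{k+1}<\frac1\mu\norm{g^k}.
\end{equation}
\end{Remark}

\subsection{Convergence Analysis}

We first treat an arbitrary sequence of the form \eqref{iteration}. The following
statement contains \cite[Theorem~3.2]{kmt}, and its proof relies only on
\eqref{descent} and Definition~\ref{def:kl}.

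\begin{Theorem}\label{main}
Let $\set{x^k}$ and $\set{g^k}$ satisfy \eqref{iteration} with $\nu\in[0,1/2)$, and
let $\nabla f(x^k)\ne0$ for all $k\in\N$. Unless $\norm{x^k}\to\infty$, the following
hold:
\begin{enumerate}[\bf(i)]
\item $g^k\to0$ and $\nabla f(x^k)\to0$.
\item If $f$ has the KL property at an accumulation point $\ox$ of $\set{x^k}$, then
$x^k\to\ox$. Moreover, with $C:=4/(1-2\nu)$,
\begin{equation}\label{bound}
\norm{x^k-\ox}\le C\int_0^{f(x^k)-f(\ox)}\frac{dt}{\psi(t)}
\quad\text{for all large }\;k.
\end{equation}
\item Suppose in {\rm(ii)} that $\psi(t)=Mt^q$ with $M>0$ and $q\in(0,1)$.
\begin{itemize}
\item If $q\le1/2$, then $x^k\to\ox$ and $\nabla f(x^k)\to0$ linearly, and
$f(x^k)\to f(\ox)$ Q-linearly.
\item If $q>1/2$, then
\[
\norm{x^k-\ox}=\OO\big(k^{-\frac{1-q}{2q-1}}\big),\quad
f(x^k)-f(\ox)=\OO\big(k^{-\frac1{2q-1}}\big),\quad
\norm{\nabla f(x^k)}=\OO\big(k^{-\frac1{2(2q-1)}}\big).
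\]
\end{itemize}
\end{enumerate}
\end{Theorem}

\begin{proof}
If $\norm{x^k}\not\to\infty$, then $\set{x^k}$ has accumulation points. Let $\ox$ be
any one of them, and put $r_k:=f(x^k)-f(\ox)$ and $\alpha:=(1-2\nu)/(2L)$.

\smallskip
(i) The error condition in \eqref{iteration} gives
$0<\norm{\nabla f(x^k)}\le2\norm{g^k}$ and
$\langle\nabla f(x^k),g^k\rangle\ge(1-\nu)\norm{g^k}^2$. By \eqref{descent},
\begin{equation}\label{decrease}
r_k-r_{k+1}\ge\frac1L\langle\nabla f(x^k),g^k\rangle-\frac1{2L}\norm{g^k}^2
\ge\alpha\norm{g^k}^2>0.
\end{equation}
Thus $\set{r_k}$ is strictly decreasing and has a subsequence tending to $0$. Hence
$0<r_k\downarrow0$ and
\begin{equation}\label{gradient}
\norm{\nabla f(x^k)}\le2\norm{g^k}\le2\sqrt{r_k/\alpha}\to0.
\end{equation}

(ii) Take $\rho>0$ such that $U$ contains the ball of radius $2\rho$ around $\ox$,
and put $d_k:=\min\set{\norm{x^k-\ox},\rho}$. By (i), we have $r_k<\eta$ and
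$\norm{x^{k+1}-x^k}<\rho$ for all large $k$. For these $k$,
\begin{equation}\label{key}
d_k-d_{k+1}\le C\int_{r_{k+1}}^{r_k}\frac{dt}{\psi(t)}.
\end{equation}
Indeed, if $x^k\notin U$, then $d_k=d_{k+1}=\rho$. If $x^k\in U$, then \eqref{kl}
gives $\psi(t)\le\psi(r_k)\le2\norm{g^k}$ for $0<t\le r_k$, and so \eqref{decrease}
and $C=2/(\alpha L)$ yield
\begin{equation}\label{step}
d_k-d_{k+1}\le\norm{x^{k+1}-x^k}=\frac{\norm{g^k}}L
\le C\,\frac{r_k-r_{k+1}}{2\norm{g^k}}
\le C\int_{r_{k+1}}^{r_k}\frac{dt}{\psi(t)}.
\end{equation}
Sum \eqref{key} from $k$ to $j-1$, and let $j\to\infty$ along a subsequence on which
$x^j\to\ox$. Since $d_j\to0$ along it, we obtain
\[
d_k\le C\int_0^{r_k}\frac{dt}{\psi(t)}.
\]
The right-hand side tends to $0$. Hence eventually $d_k<\rho$, that is,
$d_k=\norm{x^k-\ox}$. This proves both \eqref{bound} and $x^k\to\ox$.

\smallskip
(iii) By (ii) and \eqref{kl}, we have $Mr_k^q\le2\norm{g^k}$ for all large $k$. With
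$p:=2q-1$ and $c:=\alpha M^2/4$, inequality \eqref{decrease} then gives
\[
r_{k+1}\le r_k(1-cr_k^p)\le r_k\exp(-cr_k^p).
\]
If $p\le0$, then $r_{k+1}\le e^{-c}r_k$ as soon as also $r_k\le1$. If $p>0$, then
\[
r_{k+1}^{-p}\ge r_k^{-p}\exp(cp\,r_k^p)\ge r_k^{-p}+cp,
\]
and so $r_k=\OO(k^{-1/p})$. The remaining rates follow because
$\norm{x^k-\ox}=\OO(r_k^{1-q})$ by \eqref{bound} and
$\norm{\nabla f(x^k)}=\OO(r_k^{1/2})$ by \eqref{gradient}.
\end{proof}

\begin{Remark}\label{rem:rates}
For $q>1/2$, the exponents stated in \cite[Theorem~3.2]{kmt} are $\frac{1-q}{2q-1}$
for the iterates and the gradients, and $\frac{2-2q}{2q-1}$ for the values. Since
$1-q<1/2$, Theorem~\ref{main} implies all three estimates and sharpens those for the
values and the gradients. The sharper exponents are already known for descent methods;
see \cite[Theorem~5]{fgp} for the values and \cite[Theorem~3.2]{agkr} for both.
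\end{Remark}

The result for the algorithm, which is \cite[Theorem~3.4]{kmt}, is now immediate.

\begin{Theorem}\label{thm:igd}
Let Algorithm~{\rm\ref{alg}} be run with $\mu>2$, and let $\nabla f(x^k)\ne0$ for all
$k\in\N$. Unless $\norm{x^k}\to\infty$, assertions {\rm(i)--(iii)} of
Theorem~{\rm\ref{main}} hold with $\nu=1/\mu$, and $\varepsilon_k\downarrow0$.
\end{Theorem}

\begin{proof}
By \eqref{tolerance}, the iterates satisfy \eqref{iteration} with $\nu=1/\mu<1/2$, so
Theorem~\ref{main} applies. The tolerances are nonincreasing by construction, and
$\varepsilon_{k+1}<\norm{g^k}/\mu\to0$.
\end{proof}

The next remark separates what is borrowed from what is new.

\begin{Remark}\label{rem:comparison}\quad
\begin{enumerate}[\bf(i)]
\item {\em Known ingredients}. The bound on $\norm{x^{k+1}-x^k}$ in \eqref{step} is
the length estimate of \L ojasiewicz \cite{loj} and Kurdyka \cite{kurdyka}, in the
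discrete form of \cite{absil}. The treatment of the scalar recursion in part (iii) is
classical; cf.\ \cite[Section~2.2]{polyak}. For a sequence already known to converge,
an estimate of type \eqref{bound} and its use in passing from values to iterates appear
in the proof of \cite[Theorem~5]{fgp}. Counting only the steps that start in a given
ball is also a known idea. It appears, combined with an exit-time argument, in
\cite[Lemma~3.1]{irg}, where it is traced to Kiwiel and to Burke and Lin. Our
contribution is inequality \eqref{key}, which holds regardless of the position of
$x^k$, and its use to prove \eqref{bound} without knowing convergence beforehand. We
are not aware of an earlier proof along these lines.

\item {\em Steps that disappear}. The route through \cite{absil} and \cite{fgp} has
four stages after the one-step length estimate:
\begin{enumerate}[(a)]
\item select an index at which the distance to $\ox$ and the integral in \eqref{bound}
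are both small;
\item show that the later iterates remain in a ball, by summing the steps inside an
induction or up to a first exit time;
\item deduce convergence, by shrinking the ball or from the Cauchy criterion;
\item sum the steps again to bound the distance to the limit.
\end{enumerate}
Here these four stages are replaced by the equality $d_k=d_{k+1}$ for $x^k\notin U$
and one summation. Finite length of the trajectory is not needed, although it follows
afterwards from \eqref{step}.

\item {\em Some localization is necessary}. In the short argument of
\cite[Theorem~3.1(d)]{agkr}, which concerns power functions $\psi$, the iterates are
said to remain in the KL neighborhood because $\norm{x^{k+1}-x^k}\to0$. Vanishing steps
alone do not keep a sequence near an accumulation point, as $x^k=\sin\sqrt k$ shows.
That step therefore needs a further argument, such as trapping or the truncation above.
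\end{enumerate}
\end{Remark}

We close by confirming that nothing was lost in our reading of linear convergence: under
the assumptions of Theorem~\ref{main}(iii) with $q=1/2$, the iterates need not converge
Q-linearly.

\begin{Example}[Failure of Q-linear convergence]\label{ex:linear}
Let $f(u,v):=u^2/2$ on $\R^2$. Then $L=1$, and \eqref{kl} holds at the origin with
$\psi(t)=\sqrt{2t}$. Put $x^k:=0.9^k\big((-1)^k,a_k\big)$, where $a_k:=1/2$ for even
$k$ and $a_k:=3/4$ for odd $k$, and let $g^k:=x^k-x^{k+1}$. The numbers
$w_k:=a_k-0.9\,a_{k+1}$ satisfy $|w_k|\le0.3$, and therefore
\[
\frac{\norm{g^k-\nabla f(x^k)}^2}{\norm{g^k}^2}
=\frac{0.9^2+w_k^2}{1.9^2+w_k^2}\le\frac9{37}<\frac14.
\]
Thus \eqref{iteration} holds with $\nu=3/\sqrt{37}<1/2$, while $\nabla f(x^k)\ne0$ and
$x^k\to0$. Nevertheless, $\norm{x^{k+1}}^2=\frac{81}{80}\norm{x^k}^2$ for every even $k$.
\end{Example}

\begin{thebibliography}{99}

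\bibitem{absil} P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of
descent methods for analytic cost functions, {\em SIAM J. Optim.} {\bf 16} (2005),
531--547.

\bibitem{agkr} M. Ahookhosh, S. Ghaderi, A. Kabgani and M. Rahimi, Minimizing smooth
Kurdyka-\L ojasiewicz functions via generalized descent methods: Convergence rate and
complexity, arXiv:2511.10414 (2025).

\bibitem{ab} H. Attouch and J. Bolte, On the convergence of the proximal algorithm for
nonsmooth functions involving analytic features, {\em Math. Program.} {\bf 116} (2009),
5--16.

\bibitem{abs} H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods
for semi-algebraic and tame problems: Proximal algorithms, forward-backward splitting,
and regularized Gauss-Seidel methods, {\em Math. Program.} {\bf 137} (2013), 91--129.

\bibitem{bmmn} G. C. Bento, B. S. Mordukhovich, T. S. Mota and Yu. Nesterov,
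Convergence of descent optimization algorithms under Polyak-\L ojasiewicz-Kurdyka
conditions, arXiv:2407.00812 (2024).

\bibitem{bst} J. Bolte, S. Sabach and M. Teboulle, Proximal alternating linearized
minimization for nonconvex and nonsmooth problems, {\em Math. Program.} {\bf 146}
(2014), 459--494.

\bibitem{carter} R. G. Carter, On the global convergence of trust region algorithms
using inexact gradient information, {\em SIAM J. Numer. Anal.} {\bf 28} (1991),
251--265.

\bibitem{fgp} P. Frankel, G. Garrigos and J. Peypouquet, Splitting methods with
variable metric for Kurdyka-\L ojasiewicz functions and general convergence rates,
{\em J. Optim. Theory Appl.} {\bf 165} (2015), 874--900. Numbering as in
arXiv:1405.1357.

\bibitem{irg} P. D. Khanh, B. S. Mordukhovich and D. B. Tran, Inexact reduced gradient
methods in nonconvex optimization, arXiv:2204.01806 (2022).

\bibitem{kmt} P. D. Khanh, B. S. Mordukhovich and D. B. Tran, A new inexact gradient
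descent method with applications to nonsmooth convex optimization, arXiv:2303.08785
(2023).

\bibitem{kurdyka} K. Kurdyka, On gradients of functions definable in o-minimal
structures, {\em Ann. Inst. Fourier} {\bf 48} (1998), 769--783.

\bibitem{lt} A. S. Lewis and T. Tian, The complexity of first-order optimization
methods from a metric perspective, arXiv:2305.03208 (2023).

\bibitem{loj} S. \L ojasiewicz, Sur les trajectoires du gradient d'une fonction
analytique, in {\em Seminari di Geometria 1982--1983}, Universit\`a di Bologna, 1984,
pp.\ 115--117.

\bibitem{polyak} B. T. Polyak, {\em Introduction to Optimization}, Optimization
Software, New York, 1987.

\bibitem{su} R. Schneider and A. Uschmajew, Convergence results for projected
line-search methods on varieties of low-rank matrices via \L ojasiewicz inequality,
{\em SIAM J. Optim.} {\bf 25} (2015), 622--646.

\end{thebibliography}
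\end{document}
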